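# Reduced Ordered Binary Decision Diagrams with Exceptions: A Strict Hierarchy of Canonical Compilation Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**: Lai, Liu and Wang showed that storing implied literals in an ordered binary decision diagram gives a canonical language, ROBDD-∞, which is more succinct than ROBDD and keeps most of its tractable queries. We extend their theorem to an infinite hierarchy by allowing a literal to be implied *with an exception*: when the literal is false, the formula may be any diagram of a lower level. Over a given variable order and vtree, level $r$ has a canonical subset ROBDD-$E_r$. A diagram of level $r\ge1$, size $s$ and $n$ variables can be made canonical in deterministic time $(ns)^{O(r)}$. For every fixed $r\geq 1$, ROBDD-$E_r$ supports negation and all operations of the knowledge compilation map that ROBDD-∞ supports. No further operation of the map can be added unless P = NP. The first level polynomially simulates ROBDD-∞, OBDDs with conjunctive decomposition, algebraic tree decision diagrams (all over the given order or vtree) and affine formulas. Each level is exponentially more succinct than the previous one, and the lower bounds hold for every order and every vtree.

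## 1 Introduction

In knowledge compilation, a propositional theory is translated once into a language in which later queries are cheap. The knowledge compilation map [2] compares such languages by succinctness and by their polytime operations. A third useful property is canonicity, which turns equivalence into identity. The standard canonical language is the reduced ordered binary decision diagram (ROBDD) [3].

Lai, Liu and Wang [1] attached implied literals to the nodes of an OBDD and obtained the language OBDD-$L$. Their main theorem says that its subset ROBDD-∞ is canonical over a given order, that every OBDD-$L$ can be transformed into it in polytime, and that it is strictly more succinct than ROBDD. It also says that ROBDD-∞ supports conditioning and seven of the eight queries of the map.

Lai, Liu and Yin [4] extended this theorem to OBDD[∧], which allows arbitrary decomposable conjunctions. They also showed that the eighth query, sentential entailment, is coNP-complete for ROBDD-∞. A second line of work replaces the order by a vtree. It includes sentential decision diagrams (SDD) [5], tree decision diagrams (TDD) [6], and the algebraic tree decision diagrams (ATDD) of de Colnet and Szeider [7]. ATDD is canonical and polynomially simulates TDD and structured d-DNNF, hence also SDD. Other extensions use literal equivalences [8] or affine tests [9], but are not canonical. Diagrams that merge nodes modulo a group [10] take a different direction, and we make no comparison with them.

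We go beyond both lines of work. A formula $f$ implies a literal $l$ when $f|\neg l$ is *false*. We ask only that $f|\neg l$, the *exception*, have a diagram of a lower level. Fix a variable order and a vtree. We prove the following for the resulting languages OBDD-$E_r$, $r\ge1$.

1. Every function has exactly one diagram in a subset ROBDD-$E_r$. An OBDD-$E_r$ of size $s$ can be transformed into it in deterministic time $(ns)^{O(r)}$. The input may even be an unordered diagram $D$, such as an FBDD or a Decision-DNNF. The time is then $|D|^{O(1)}(ns)^{O(r)}$, where $s$ is the size of a smallest equivalent OBDD-$E_r$ (Propositions 4, 5 and 16).

2. For fixed $r$, ROBDD-$E_r$ polynomially simulates OBDD-$L$, OBDD[∧], ATDD and affine formulas. Some functions have polynomial size at level $r+1$ over a suitable order, but need size $2^{\Omega(n)}$ at level $r$ over every order and vtree (Proposition 8, Corollaries 1 and 2).

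3. For fixed $r$, ROBDD-$E_r$ satisfies **CO**, **VA**, **CE**, **IM**, **EQ**, **CT**, **ME**, **CD** and ¬**C**. The last of these fails for ROBDD-∞ and ROBDD[∧]. Unless P = NP, no language with **EQ** into which ROBDD-∞ translates in polytime satisfies any other operation of the map (Propositions 9 and 10).

The main tool is a uniqueness property. Different ways of removing conjunctions, negations and literals with exceptions can give different diagrams, but they all end at the same irreducible subfunctions.

Several ingredients are borrowed. Our level is a variant of the decision tree rank of Ehrenfeucht and Haussler [11], in which tests that respect the order are free. Implication relative to a simpler class is analogous to generalised unit propagation [12]. Computing decompositions from the two cofactors follows [4, 13]. The use of an ordered diagram to check a free one goes back to Fortune, Hopcroft and Schmidt [14].

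## 2 Reduced Ordered Binary Decision Diagrams with Exceptions

Let $X$ be a set of $n\ge2$ variables with a linear order $<$. We identify a formula with its Boolean function on $X$, and write $Vars(f)$ for the set of variables on which $f$ depends. An *assignment* $\alpha$ is a consistent set of literals, and $f|\alpha$ is the conditioning of $f$ on $\alpha$. If $f_0$ and $f_1$ do not depend on $x$, we put
$$\langle x,f_0,f_1\rangle=(\neg x\wedge f_0)\vee(x\wedge f_1).$$

We write $g=\pm f$ if $g$ is $f$ or $\neg f$. We call $g$ a *minor* of $f$, written $g\preceq f$, if $g=\pm f|\alpha$ for some $\alpha$. A function is *normal* if it is false when all variables are false. The relation $\preceq$ is transitive, and it is a partial order on normal functions.

A non-constant function has a unique finest expression as a conjunction of non-constant functions on disjoint variable sets [4]. These functions are its *factors*, and their variable sets are its *blocks*. Constants have no factors. Any conjunction of factors of $f$ is obtained from $f$ by assigning the other blocks as in a model. The next proposition is essentially known [4, 13].

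**Proposition 1.**

(a) Let $g,h$ be non-constant with disjoint variable sets. The factors of $g\wedge h$ are those of $g$ and those of $h$, and $\neg(g\wedge h)$ has only one factor.

(b) Let $f=\langle x,f_0,f_1\rangle$ with $f_0\ne f_1$. If one of $f_0,f_1$ is *false*, the factors of $f$ are a literal on $x$ and the factors of the other. Otherwise the factors of $f$ that do not contain $x$ are exactly the common factors of $f_0$ and $f_1$.

**Proof.** (a) The first claim follows from uniqueness. Suppose that $g\wedge h=g'\vee h'$ for non-constant $g',h'$ on disjoint variable sets. The complete bipartite graph between $Vars(g)$ and $Vars(h)$ is connected, so one of its edges $\{x,y\}$ joins $Vars(g')$ to $Vars(h')$. Some assignment to the other variables turns $g\wedge h$ into a conjunction of a literal on $x$ and a literal on $y$. This has exactly one model over $\{x,y\}$. A disjunction of a function of $x$ and a function of $y$ never has exactly one.

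(b) The first case follows from (a). In the second, let $f=g\wedge h$, where $g$ is a factor without $x$. Then $f_0=g\wedge(h|\neg x)$ and $f_1=g\wedge(h|x)$. Both are satisfiable, so $g$ is a factor of both. Conversely, if $f_0=g\wedge h_0$ and $f_1=g\wedge h_1$ for a common factor $g$, then $f=g\wedge\langle x,h_0,h_1\rangle$. ■

A function is *affine* if its models are the solutions of a linear system over GF(2). Both constants are affine.

Fix also a *vtree* $T$, that is, a rooted binary tree with leaf set $X$. The *cut matrix* of $f$ at a node $t$ lists the values of $f$, with rows indexed by assignments to the variables below $t$ and columns by assignments to the others. The *factor rank* $\mathrm{fr}(f)$ is the largest rank over $\mathbb Q$ of a cut matrix. Conditioning does not increase it, and negation changes it by at most one. We use the following results on ATDDs.

**Fact 1** ([7]). Every function $f$ has exactly one ATDD over $T$. For satisfiable $f$, its width is $\mathrm{fr}(f)$ and it has $O(n\cdot\mathrm{fr}(f)^3)$ rational entries. Model counting, conditioning, negation, and conjunction or disjunction of two ATDDs over $T$ take polytime, including the computation of the resulting ATDD.

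The entries are coordinates of reduced echelon bases of the column spaces of the cut matrices. By Cramer's rule, their bit size is polynomial in $\mathrm{fr}(f)$.

**Definition 1.** A *decision circuit* is a rooted DAG whose terminals are labelled by functions. Its other nodes are ¬-nodes, binary ∧-nodes and decision nodes $\langle x,lo,hi\rangle$. Each node $v$ computes a function $\phi(v)$ in the usual way. Let $VARS(v)$ consist of the variables tested at or below $v$ and the variables on which the terminals at or below $v$ depend. We require that the children of a ∧-node have disjoint sets $VARS$, and that the variable of a decision node lies in $VARS$ of neither child.

A *binary decision diagram with exceptions* (BDD-$E$) is a decision circuit whose terminals are given as linear systems over GF(2) or as ATDDs over $T$. Its size $|D|$ is the length of its encoding.

Every FBDD and every Decision-DNNF can be read as a BDD-$E$. To condition a decision circuit, we condition its terminals and bypass the decisions on assigned variables.

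**Definition 2.** A decision node is *ordered* if its variable is less than all variables in $VARS$ of its children. Terminals have *level* 0, and a ¬-node has the level of its child. A node whose two children have levels $a$ and $b$ has level

- $\max(1,a,b)$ if it is a ∧-node or an ordered decision node;
- $\max(a,b)$ if it is any other decision node and $a\ne b$;
- $a+1$ otherwise.

An OBDD-$E_r$ is a BDD-$E$ whose root has level at most $r$.

Thus a path at level $r$ may contain any number of tests out of order, provided that each has one branch of a lower level.

**Example 1.** Take the order $x_1<\dots<x_k<y_1<\dots<y_k<z$, and let $g_\pi=\bigwedge_i(x_i\leftrightarrow y_{\pi(i)})$ for a permutation $\pi$. The function $g_{id}\vee z$ is used in [1] as a hard function for ROBDD-∞. It has a linear number of nodes at level 1, since it implies $\neg z$ with the exception *true*. Each function $\langle z,g_\pi,g_\sigma\rangle$ has a linear number of nodes at level 2.

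We define the canonical form one level at a time. A class $S$ of functions is *closed* if it contains the constants and all minors of its members. Fix such a class.

**Definition 3.** A literal $l$ is *$S$-implied* by $f$ if $f|\neg l\in S$. The function $f$ is *rigid* if $f\notin S$, no literal is $S$-implied by $f$, and neither $f$ nor $\neg f$ has more than one factor. An *atom* is a normal rigid function. The *cores* of $f$ are the $\preceq$-maximal atoms among its minors. They form the set $Cores(f)$.

Rigidity is invariant under negation.

**Definition 4.** A *shell* is a tree-shaped decision circuit in which

- every terminal is a member of $S$ or an atom;
- every decision node has a child that is a terminal in $S$;
- no child of a ∧-node computes *false*.

**Proposition 2.** The atoms of any shell for $f$ have pairwise disjoint variable sets, and they are exactly the cores of $f$. If $f|\alpha$ is rigid, then $f|\alpha=\pm c|\alpha$ for some core $c$ of $f$.

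**Proof.** The lowest common ancestor of two atoms is a ∧-node, so their variable sets are disjoint. Each node computes a minor of its parent's function. At a ∧-node this holds because the sibling is satisfiable. Hence all atoms of the shell are minors of $f$.

Let $f|\alpha$ be rigid. We show by induction on the shell that $f|\alpha=\pm c|\alpha$ for one of its atoms $c$. The root is not a terminal in $S$, since $S$ is closed. If it is an atom or a ¬-node, the claim is immediate. Two cases remain.

(1) The root is $g\wedge h$. Since $f|\alpha$ has exactly one factor, one of $g|\alpha$ and $h|\alpha$ is *true* and the other equals $f|\alpha$. Apply the induction hypothesis to that child.

(2) The root is a decision whose branch $\neg l$ is a terminal in $S$. If $\neg l\in\alpha$, then $f|\alpha\in S$. If $\alpha$ does not assign the variable of $l$, then $l$ is $S$-implied by $f|\alpha$. Both contradict rigidity. So $l\in\alpha$, and we apply the induction hypothesis to the branch $l$.

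Thus every rigid minor of $f$ is a minor of an atom of the shell. These atoms are pairwise incomparable, being non-constant with disjoint variable sets. Therefore they are exactly the cores. ■

We will often apply Proposition 2 to a shell assembled from smaller shells. Every function has a shell, by the next definition. This gives three rules:

- $Cores(\neg f)=Cores(f)$;
- $Cores(g\wedge h)=Cores(g)\cup Cores(h)$ for satisfiable $g,h$ on disjoint variable sets;
- $Cores(f)=Cores(f|l)$ if $l$ is $S$-implied by $f$.

We refer to these rules as $(*)$.

**Definition 5.** The *canonical shell* $sh(f)$ is given by the first rule that applies.

- **R1.** If $f\in S$, it is the terminal $f$.
- **R2.** If $f$ has several factors, it is $sh(g)\wedge sh(h)$. Here $g$ is the factor containing the least variable of $f$, and $h$ is the conjunction of the others.
- **R3.** If $\neg f$ has several factors, it is $\neg sh(\neg f)$.
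- **R4.** If a literal over $Vars(f)$ is $S$-implied, take the first such literal $l$, ordering by variable and putting the positive literal first. The shell is the decision whose branch $l$ is $sh(f|l)$ and whose branch $\neg l$ is the terminal $f|\neg l$.
- **R5.** Otherwise $f$ is rigid. The shell is the atom $f$ if $f$ is normal, and a ¬-node above the atom $\neg f$ if not.

Let $K(f)$ be the least set of atoms that contains $Cores(f)$ and is closed under the following rule: if $c\in K(f)$ has least variable $x$, then $Cores(c|\neg x)\cup Cores(c|x)\subseteq K(f)$.

The circuit $\Delta_S(f)$ consists of $sh(f)$ and one node $\langle x,sh(c|\neg x),sh(c|x)\rangle$ for each $c\in K(f)$, where $x$ is the least variable of $c$. Every occurrence of the atom $c$ is identified with this node.

R3 is always followed by R2, R2 splits the variables, and R4 removes one. So a canonical shell has $O(n)$ nodes, and $\Delta_S(f)$ has $O(n(|K(f)|+1))$ nodes. By induction, $VARS(v)=Vars(\phi(v))$ at each node of $\Delta_S(f)$.

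An *$S$-diagram* is a decision circuit with terminals in $S$ in which every decision node without a terminal child is ordered. We call these nodes *branching*. The circuit $\Delta_S(f)$ is an $S$-diagram with exactly $|K(f)|$ branching nodes. This number is optimal.

**Proposition 3.** Every $S$-diagram for $f$ has at least $|K(f)|$ branching nodes.

**Proof.** Process the nodes bottom-up, keeping the union of the sets $K(\phi(v))$ seen so far. By $(*)$, a non-branching node adds nothing. We show that a branching node, computing $g=\langle x,g_0,g_1\rangle$, adds at most one atom.

A core of $g$ without $x$ has the form $\pm g|\alpha$, and we may assume that $\alpha$ assigns $x$. So it is a minor of some $g_b$. It is a core of $g_b$, because all minors of $g_b$ are minors of $g$.

At most one core $c$ of $g$ contains $x$. If there is none, then $K(g)\subseteq K(g_0)\cup K(g_1)$. Otherwise $x$ is the least variable of $c$. We claim that, for each literal $l$ on $x$,
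$$Cores(c|l)\subseteq Cores(g|l).$$

Let $d\in Cores(c|l)$. Since $c$ arises from $g$ without assigning $x$, we have $d\preceq c|l\preceq g|l$. So $d\preceq d'$ for some core $d'$ of $g|l$. Write $d'=\pm g|\alpha$ with $l\in\alpha$. By Proposition 2, $d'=\pm c'|\alpha$ for a core $c'$ of $g$. Both $c$ and $c'$ contain the variables of $d$, so $c'=c$. Hence $d'\preceq c|l$, and the maximality of $d$ gives $d=d'$. This proves the claim.

It follows that $\{c\}\cup K(g_0)\cup K(g_1)$ contains $Cores(g)$ and is closed under the rule of Definition 5. So it contains $K(g)$. ■

For $W\ge1$, put
$$S^W=\{f:|K(f)|\le W\}.$$
Conditioning or negating an $S$-diagram gives an $S$-diagram with no more branching nodes. By Proposition 3, $S^W$ is therefore a closed class, and it contains $S$. So the construction can be repeated.

**Definition 6.** Let $S_0(W)$ be the closed class of functions $f$ such that $f$ or $\neg f$ is affine or has factor rank at most $W$. The *code* of $f$ in $S_0(W)$ is

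- its linear system in reduced echelon form, if $f$ is affine (for *false*, the equation $0=1$);
- otherwise, a ¬-node above the code of $\neg f$, if $\neg f$ is affine;
- otherwise, the ATDD of $f$.

For $r\ge1$, let $S_r(W)=(S_{r-1}(W))^W$. The code of $f$ in $S_r(W)$ is $\Delta_{S_{r-1}(W)}(f)$, with each terminal replaced by its code in $S_{r-1}(W)$.

Let $w_r(f)$ be the least $W\ge1$ with $f\in S_r(W)$. The *ROBDD-$E_r$* of $f$ is the BDD-$E$ given by its code in $S_r(w_r(f))$.

**Proposition 4.** For $r\ge1$, every function $f$ has exactly one ROBDD-$E_r$ over $<$ and $T$. It is an OBDD-$E_r$ of size $(n\,w_r(f))^{O(r)}$.

**Proof.** The number $w_r(f)$ exists because $f\in S_0(2^n)\subseteq S_r(2^n)$. Every choice in Definitions 5 and 6 depends only on $f$, $r$, $<$ and $T$.

A code mentions only variables on which its function depends, so substituting codes for terminals preserves Definition 1 and keeps ordered nodes ordered. Each decision node of $\Delta_{S_{r-1}(W)}(f)$ is ordered or has a child whose code has, by induction, level at most $r-1$. So all nodes have level at most $r$.

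Codes in $S_0(W)$ have size $(nW)^{O(1)}$. Each further level multiplies the number of nodes by $O(nW)$. ■

## 3 On the Succinctness of ROBDD-$E_r$

We first show that, for fixed $r$, canonicity costs only a polynomial.

**Proposition 5.** Let $r\geq0$. If $f$ has an OBDD-$E_r$ of size $s$, then $f\in S_r(s)$. Hence $w_r(f)\le s$, and for $r\ge1$ the ROBDD-$E_r$ of $f$ has size $(ns)^{O(r)}$.

**Proof.** We show by induction on $j$ that every node of level at most $j$ computes a member of $S_j(s)$. For $j=0$ this follows from Fact 1.

Let $j\ge1$. Below the given node, regard all nodes of level less than $j$ as terminals. Their functions are in $S_{j-1}(s)$. A remaining decision node without a terminal child has two children of level $j$, so it is ordered. We obtain an $S_{j-1}(s)$-diagram with at most $s$ branching nodes, and Proposition 3 applies. ■

**Corollary 1.** For fixed $r\ge1$, ROBDD-$E_r$ polynomially simulates affine formulas, OBDD-$L$ and OBDD[∧] over $<$, and ATDD, TDD, SDD and structured d-DNNF over $T$.

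**Proof.** Linear systems and ATDDs have level 0. An OBDD[∧] has only ordered decisions, so it has level at most 1 once its conjunctions are made binary. The same holds for an OBDD-$L$ once its implied literals are written as conjuncts. The last three languages are simulated by ATDD [7]. ■

For the lower bounds we need a way to exhibit many members of $K(f)$.

**Proposition 6.** Let $S$ be closed, and let $\alpha$ assign an initial segment of $Vars(f)$. Then $K(f|\alpha)\subseteq K(f)$.

**Proof.** It suffices to treat one literal $l$ whose variable $x$ is not greater than any variable of $f$. If an atom $c$ of $sh(f)$ contains $x$, then $x$ is its least variable, and we replace $c$ by $sh(c|l)$. Condition the rest of the shell on $l$, and replace subtrees computing *false* by terminals.

The result is a shell for $f|l$ whose atoms lie in $K(f)$. By Proposition 2, $Cores(f|l)\subseteq K(f)$. Hence $K(f|l)\subseteq K(f)$. ■

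For a non-empty matching $M$ on variables, put $P_M=\bigwedge_{\{x,y\}\in M}(x\vee y)$. A *gadget of height* 0 is a function $P_M$. A *gadget of height* $h\ge1$ is a function
$$G=\langle z,\;G',\;P_M\wedge G''\rangle,$$
where $G'$ and $G''$ are gadgets of height $h-1$, and $z$, $M$, $G'$, $G''$ use disjoint variables.

A gadget of height 0 is *$m$-hard* if $M$ has $m$ edges and some node of $T$ has exactly one end of each edge below it. A gadget $G$ of positive height is *$m$-hard* if $G'$ and $G''$ are $m$-hard and $M$ consists of $m$ edges $\{x_i,y_i\}$, where $x_1,\dots,x_m$ are the $m$ least variables of $G$.

**Proposition 7.** If $m\ge2$ and $1\le W\le2^m-2$, then no $m$-hard gadget of height $h$ belongs to $S_h(W)$.

**Proof.** We use induction on $h$. Let $h=0$. One cut matrix of $P_M$ contains the $m$-th Kronecker power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which has rank $2^m$. So $P_M$ and $\neg P_M$ both have factor rank greater than $W$. Over the $2m$ variables of $M$ they have $3^m$ and $4^m-3^m$ models. These numbers are odd and greater than 1, so neither function is affine.

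Let $h\ge1$ and $S=S_{h-1}(W)$. For $I\subseteq\{1,\dots,m\}$, set $x_i$ to false for $i\in I$ and to true for $i\notin I$. This turns $G$ into
$$G_I=\Big\langle z,\;G',\;G''\wedge\bigwedge_{i\in I}y_i\Big\rangle .$$
The two cofactors are non-constant and have disjoint variable sets. By Proposition 1(b), $G_I$ and $\neg G_I$ each have one factor.

For every literal $l$, the function $G_I|l$ has $G'$ or $G''$ as a minor. Neither belongs to $S$, by the induction hypothesis. So $G_I|l\notin S$, and also $G_I\notin S$. Thus $G_I$ is rigid.

The functions $G_I$ have different variable sets, so they give $2^m$ different atoms. By Proposition 6, these all lie in $K(G)$. Hence $|K(G)|>W$. ■

To make the bound independent of $<$ and $T$, we use the standard device of selector variables (see [17]).

**Proposition 8.** Fix $r\ge0$. For infinitely many $n$ there is a function $F$ of $n$ variables such that:

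(a) over a suitable order, $F$ has an OBDD-$E_{r+1}$ of size polynomial in $n$ whose terminals are all constants;

(b) over every order and vtree, every OBDD-$E_r$ for $F$ has size $2^{\Omega(n)}$.

**Proof.** Let $B$ be the complete binary tree of height $r$. It has $k=2^{r+1}-1$ nodes. Let $N>9k^2$ be a multiple of $6k$, and take $k$ disjoint *pools* of $N$ variables. Partition the edges of the complete graph on each pool into $N-1$ perfect matchings.

A *plan* chooses a bijection between the pools and the nodes of $B$. For each pool it also chooses one of the matchings and one variable $z$. A plan determines a gadget of height $r$ with shape $B$. A leaf uses its chosen matching. An inner node uses its variable $z$ and its chosen matching without the edge containing $z$.

There are at most $k!\,N^{2k}$ plans. Add $O(\log N)$ selector variables whose values number them. Let $F$ equal the gadget of the selected plan, and *false* for unused numbers. Then $n=\Theta(N)$.

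(a) Over any order, a clause $x\vee y$ has the diagram $\langle x,\langle y,false,true\rangle,true\rangle$ of level 1. So $P_M$ has level 1, and a gadget of height $h$ has a diagram of level at most $h+1$ with a linear number of nodes. Put the selectors first in the order and test them in a complete ordered tree. This does not increase the level, and the total size is $N^{O(k)}$.

(b) Fix any order and vtree. Put $q=N/k$ and $m=\lceil N/(9k^2)\rceil\ge2$.

Scan the pool variables in increasing order and cut off $k$ consecutive segments. The $j$-th segment ends as soon as it contains $q$ variables of a pool not chosen before. Choose that pool, and let $U_j$ be these $q$ variables. A pool that is still unchosen has lost fewer than $q$ variables to each earlier segment, so all $k$ segments exist. All of $U_j$ precedes all of $U_{j+1}$. List the nodes of $B$ with ancestors before descendants, and give the $j$-th chosen pool to the $j$-th node.

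We now choose disjoint sets $A_j,A'_j\subseteq U_j$ of size $q/3$.

- At an inner node of $B$, take the first and second thirds of $U_j$, and choose $z$ in the last third.
- At a leaf of $B$, descend in $T$ to the child with more variables of $U_j$ until at most $2q/3$ remain. At least $q/3$ then remain. Take $A_j$ below this node of $T$ and $A'_j$ outside it. The choice of $z$ is irrelevant.

There are $q^2/9$ edges between $A_j$ and $A'_j$, so one of the $N-1$ matchings contains at least $m$ of them. Choose this matching and mark $m$ such edges. This completes a plan.

Set the selectors to this plan, and set both ends of each unmarked edge of its gadget to true. The resulting minor of $F$ is an $m$-hard gadget of height $r$. Indeed, at an inner node, $A_j$ precedes $A'_j$, $z$ and all remaining variables of the descendants.

By Proposition 7, $F\notin S_r(W)$ for all $W\le2^m-2$. By Proposition 5, every OBDD-$E_r$ for $F$ has size at least $2^m-1=2^{\Omega(n)}$. ■

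**Corollary 2.**

(a) For each fixed $r\ge1$, ROBDD-$E_{r+1}$ polynomially simulates ROBDD-$E_r$ and is exponentially more succinct.

(b) There is one family of functions that has polynomial-size ROBDD-$E_2$ over suitable orders, but needs size $2^{\Omega(n)}$ in every language listed in Corollary 1, over all orders and vtrees.

(c) Some functions with polynomial-size ROBDD-$E_1$ need DNNF size $2^{\Omega(n)}$.

**Proof.** Parts (a) and (b) follow from Propositions 5 and 8 and Corollary 1.

For (c), take satisfiable Tseitin formulas on connected bounded-degree expanders. They are affine, and the graphs have treewidth $\Omega(n)$. By [15, Lemma 13], a complete DNNF for a satisfiable Tseitin formula on a connected graph of treewidth $t$ and maximum degree $d$ has size $2^{\Omega(t/d)}$. Making a DNNF complete costs only a polynomial factor in $n$. ■

Part (c) contrasts with ROBDD-∞ and OBDD[∧], which are both simulated by DNNF. It comes from the affine terminals. The separations in (a) and (b) come from the exceptions, since Proposition 8(a) uses only constant terminals.

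## 4 The Operations of ROBDD-$E_r$

We use the operations of [2]. The queries are consistency (**CO**), validity (**VA**), clausal entailment (**CE**), implicant checking (**IM**), equivalence (**EQ**), sentential entailment (**SE**), model counting (**CT**) and model enumeration (**ME**). The transformations are conditioning (**CD**), negation (¬**C**), forgetting one or many variables (**SFO**, **FO**), and conjunction or disjunction of two or many formulas (∧**BC**, ∨**BC**, ∧**C**, ∨**C**). All operands use the same order and vtree.

Table 1. √ means that the operations take polytime, • that they do not, and ∘ that they do not unless P = NP. The first two rows are from [1, 4].

| Language | CO, VA, CE, IM, EQ, CT, ME | CD | ¬C | SE, SFO, FO, ∧BC, ∨BC, ∧C, ∨C |
|---|---|---|---|---|
| ROBDD-∞ | √ | √ | • | ∘ |
| ROBDD[∧] | √ | √ | • | ∘ |
| ROBDD-$E_r$, $r\ge1$ fixed | √ | √ | √ | ∘ |

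The next proof uses Proposition 16, whose proof does not depend on this section. It says that a BDD-$E$ $D$ for $f$ can be transformed into the ROBDD-$E_r$ of $f$ in time $|D|^{O(1)}(n\,w_r(f))^{O(r)}$.

**Proposition 9.** For fixed $r\ge1$, both OBDD-$E_r$ and ROBDD-$E_r$ satisfy **CO**, **VA**, **CE**, **IM**, **EQ**, **CT**, **ME**, **CD** and ¬**C**.

**Proof.** Let $p(v)$ be the fraction of complete assignments that satisfy $\phi(v)$. At terminals it is computed by Gaussian elimination or Fact 1. A ¬-node takes one minus the value of its child, a ∧-node takes the product, and a decision node takes the average. All values are multiples of $2^{-n}$.

This gives **CT**, **CO** and **VA** for every BDD-$E$. Counting after conditioning gives **CE** and **IM**. Extending assignments one variable at a time, and discarding those with count zero, gives **ME**.

If the input has size $s$ and computes $f$, then $w_r(f)\le s$ by Proposition 5. So **EQ** is decided by computing and comparing canonical forms. The classes $S_r(W)$ are closed, so $w_r(f|\alpha)\le s$ and $w_r(\neg f)\le s$. We obtain **CD** and ¬**C** by conditioning or negating the input and applying Proposition 16. ■

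The remaining operations cannot be gained by choosing a different extension of ROBDD-∞.

**Proposition 10.** Suppose that L satisfies **EQ**, and that ROBDD-∞ over any given order can be translated into L in polytime. Unless P = NP, L satisfies none of **SE**, **SFO**, **FO**, ∧**BC**, ∨**BC**, ∧**C** and ∨**C**.

**Proof.** Deciding $f\Rightarrow g$ for two ROBDDs-∞ over one order is coNP-complete [4]. The entailment is equivalent to each of
$$f\wedge g=f,\qquad f\vee g=g,\qquad \exists z.\langle z,f,g\rangle=g.$$
Here $z$ is a new least variable. Then $\langle z,f,g\rangle$ is an OBDD-$L$, and it can be transformed into ROBDD-∞ in polytime [1, Proposition 4]. So each listed operation, together with **EQ**, decides the entailment. ■

By Propositions 5 and 16, this applies to ROBDD-$E_r$, which completes Table 1. ATDD, TDD and SDD do support entailment and binary conjunction over one vtree. Our comparison with them therefore concerns succinctness under the nine operations of Proposition 9.

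## 5 Compiling Decision Circuits into ROBDD-$E_r$

Definition 5 is semantic. It refers to equality of subfunctions, to their factors, and to membership in $S$. We show that these tests reduce to four operations on codes, and that the four operations pass from $S$ to $S^W$.

### 5.1 Effective Classes

**Definition 7.** Let $S$ be a closed class with one code for each member. It is *effective with cost $t$* if codes have length at most $t$ and the following operations on codes take time at most $t$:

- *Neg* computes $\neg f$.
- *Cond* computes $f|l$.
- *And* computes $f\wedge g$, for $f$ and $g$ with disjoint variable sets.
- *Merge* computes $\langle x,f_0,f_1\rangle$, for any $x\notin Vars(f_0)\cup Vars(f_1)$.

And and Merge report *outside* if the result is not in $S$.

In Merge, $x$ may have any position in the order. By a *step* we mean one of these operations, copying or comparing codes, or an elementary bookkeeping operation.

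**Proposition 11.** Let $S$ be effective.

(a) Suppose that we are given a decision circuit and, for each terminal, its code in $S$ or the report *outside*. Then we can obtain the same information for every node with $O(1)$ steps per node.

(b) The blocks of a member of $S$ can be computed from its code in $n^{O(1)}$ steps, without using Merge.

**Proof.** (a) Work bottom-up. A ∧-node with a child *false* is *false*. At any other node, the children compute minors of its function. So the node is outside if a child is outside. If no child is, apply Neg, And or Merge.

(b) We proceed one variable at a time, in the spirit of [16]. Conditioning and comparing codes finds the variables of a function and, if it is satisfiable, a model. Let $a=\{l_1,\dots,l_n\}$ be a model of $f$, and let $a_A$ be its restriction to $A\subseteq X$. Put $f_i=f|\{l_1,\dots,l_i\}$, so that $f_n=true$ and $f_0=f$.

Suppose that the blocks of $f_i$ are known and $f_{i-1}\ne f_i$. By Proposition 1(b), every block of $f_{i-1}$ without the variable of $l_i$ is a block of $f_i$. For a block $A$ of $f_i$, the function $f_{i-1}|a_{X\setminus A}$ is the corresponding factor of $f_i$. Hence $A$ is a block of $f_{i-1}$ exactly when
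$$f_{i-1}=(f_{i-1}|a_A)\wedge(f_{i-1}|a_{X\setminus A}).$$
We test this with And. The remaining variables of $f_{i-1}$ form one block. ■

For a circuit with terminals in $S$, part (a) also applies to every conditioning. In particular, it lets us find a model.

**Proposition 12.** $S_0(W)$ is effective with cost $(nW)^{O(1)}$.

**Proof.** Let $f$ be the result of one of the four operations.

*Counting.* We can count the models of $f$ that satisfy a given term and a given linear equation over GF(2). For an operand, use Gaussian elimination or Fact 1, noting that one equation has factor rank at most 2. For negation, subtract. Conditioning and Merge reduce to one and two such counts. For And with operands $g,h$, split the term and the linear form into their parts on $Vars(g)$ and on the other variables. The required fraction is then a sum of two products.

*The affine cases.* If $f$ has no model, it is affine. Otherwise let $H$ consist of one model. For each defining equation of $H$, use counting to look for a model of $f$ that violates it, fixing one variable at a time. If one is found, replace $H$ by the affine hull of $H$ and this model. After at most $n$ enlargements, $H$ is the affine hull of all models. The function $f$ is affine exactly when it has $|H|$ models. The same test applies to $\neg f$, and a successful test gives the code.

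*The remaining case.* Suppose that both tests fail. For Neg and Cond, the operand must then be an ATDD, and Fact 1 applies. For And and Merge, $f$ is non-constant, so both operands are minors of $f$. If $f\in S_0(W)$, all minors of $f$ have factor rank at most $W+1$. We may therefore report *outside* as soon as we meet a minor of larger rank.

Let $g$ be an affine function that is an operand or the negation of one. We convert it to an ATDD. This is trivial for *false*. Otherwise take a model $\{l_1,\dots,l_n\}$ and put $g_i=g|\{l_1,\dots,l_i\}$. Then $g_{i-1}|l_i=g_i$. The other cofactor $g_{i-1}|\neg l_i$ is *false* or has the same homogeneous system as $g_i$. In the latter case it arises from $g_i$ by complementing some input variables, which Gaussian elimination finds.

Complementing an input variable preserves factor rank and can be done with Fact 1. So we can build the ATDDs of $g_n,\dots,g_0$ in turn, stopping if a rank exceeds $W+1$.

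Finally, combine the ATDDs of the operands by Fact 1, and check whether $f$ or $\neg f$ has factor rank at most $W$. ■

### 5.2 Reducing an $S$-Diagram

**Proposition 13.** Let $S$ be effective. From an $S$-diagram for $f$ with $N$ nodes, we can compute $\Delta_S(f)$ in $(nN)^{O(1)}$ steps.

**Proof.** We maintain a table of distinct atoms. An atom $c$ with least variable $x$ is stored as $\langle x,sh(c|\neg x),sh(c|x)\rangle$, where the two shells use earlier entries. A shell *over the table* is one whose atoms are all entries. Together with the table it is a decision circuit with terminals in $S$. So Proposition 11(a) applies to it and to all its conditionings.

We *clean* a tree by replacing each maximal subtree that computes a member of $S$ by a terminal, and then deleting conjuncts *true*. In a clean shell, ∧-nodes have non-constant children and decision nodes have inequivalent children. Hence $VARS(v)=Vars(\phi(v))$ at every node.

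Call an assignment *safe* for $g$ if, for each core of $g$, it assigns all of its variables or none. Given a shell for $g$ over the table and a safe $\alpha$, we get a shell for $g|\alpha$ over the table that is no larger. We evaluate the fully assigned atoms, condition the rest of the tree, and clean. By $(*)$, two kinds of assignment are safe:

- a single $S$-implied literal of $g$;
- an assignment to a union of blocks of $g$.

In particular, once the blocks of $g$ are known, we can obtain a shell for any conjunction of its factors. We now describe three procedures.

*(1) Blocks.* Given a clean shell over the table, we compute the blocks of $\phi(v)$ and $\neg\phi(v)$ for all its nodes, bottom-up. At a terminal in $S$, use Proposition 11(b). An atom and its negation each have one block. At a ¬-node, exchange the two answers. At a ∧-node, use Proposition 1(a).

At a decision node, apply Proposition 1(b) to $\phi(v)$ and to $\neg\phi(v)$. This requires comparing factors of the two children, or of their negations. One child is in $S$, so its factors are in $S$. The factors of the other child are conditionings of it. Each comparison is therefore decided by Proposition 11(a).

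*(2) Canonical shells.* Given a shell for $g$ over the table, we compute $sh(g)$ by following R1–R5. Proposition 11(a) decides R1 and R4 and supplies their terminals. Procedure (1) decides R2 and R3. The arguments of the recursive calls arise by negation and safe conditioning, so they have shells over the table. In R5 the current function is rigid. Up to negation it is its own only core, and so it is the only atom of its shell.

There are $O(n)$ calls. Since the table entries are distinct, this procedure also decides equivalence of shells over the table.

*(3) Branching.* Suppose that we have shells over the table for $g_0$ and $g_1$, and that $x$ is less than all their variables. We compute $sh(g)$ for $g=\langle x,g_0,g_1\rangle$, adding at most one entry.

If $g_0=g_1$, or if one of them is in $S$, we have a shell for $g$ over the table and use (2). Otherwise $g\notin S$, and both cofactors are non-constant. Procedures (1) and (2) and Proposition 1(b) give the blocks of $g$ and $\neg g$. Proposition 11(a) gives the $S$-implied literals. So we can tell which rule applies.

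- In R2, the conjunct $h$ without $x$ is a conjunction of common factors of $g_0$ and $g_1$. We obtain $sh(h)$ from (2). Let $\alpha$ be a model of $h$ on $Vars(h)$. It is safe for both cofactors, and we continue with the other conjunct $\langle x,g_0|\alpha,g_1|\alpha\rangle$.
- In R3, continue with $\langle x,\neg g_0,\neg g_1\rangle$.
- In R4, the literal $l$ is not on $x$, since $g_0,g_1\notin S$. As $S$ is closed, $l$ is $S$-implied by both cofactors. So it is safe for both, and we continue with $\langle x,g_0|l,g_1|l\rangle$.
- In R5, $g$ is rigid with least variable $x$. Negate both cofactors if $g$ is not normal, and compute their canonical shells by (2). The resulting triple represents an existing atom exactly when it is identical to that atom's entry. If there is no such entry, add it.

Each case continues with at most one triple, and there are $O(n)$ rounds.

Now process the input bottom-up, computing $sh(\phi(v))$ for each node $v$. Use (3) at branching nodes. At other nodes, join the shells of the children, clean, and use (2).

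The table has at most $N$ entries, and each stored shell has $O(n)$ nodes. So the total number of steps is polynomial in $nN$. The shell of the root, with the entries reachable from it, is $\Delta_S(f)$. ■

### 5.3 Passing to the Next Level

Proposition 13 does not directly give Merge for $S^W$, because the new decision may be out of order. For this we build the canonical diagram top-down.

**Proposition 14.** Suppose that the minors of $f$ have unique names. Suppose also that, given a name, we can negate, condition, compute blocks, and obtain the code in $S$ or the report *outside*. Then $(nW)^{O(1)}$ such operations and steps suffice to compute $\Delta_S(f)$ or to find that $f\notin S^W$.

**Proof.** These operations let us find models and factors and follow R1–R5. So the canonical shell of any named minor takes $n^{O(1)}$ operations, with its atoms given by name.

Compute $sh(f)$. For each new atom $c$, with least variable $x$, compute $sh(c|\neg x)$ and $sh(c|x)$. This enumerates $K(f)$, and repeated atoms are recognised by their names. Stop with *outside* if more than $W$ atoms appear. ■

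**Proposition 15.** If $S$ is effective with cost $t$, then $S^W$, with the codes $\Delta_S(f)$, is effective with cost $(nW)^{O(1)}t$. The exponent does not depend on $S$.

**Proof.** List the nodes of a code in depth-first order, keeping the codes of its terminals delimited. Equal functions then have identical codes, each with $O(nW)$ nodes.

Neg, Cond and And produce $S$-diagrams with $O(nW)$ nodes. Apply Proposition 13 and count the branching nodes. These three operations already let us compute factors in $S^W$, by the proof of Proposition 11(b).

For Merge, let $f=\langle x,f_0,f_1\rangle$ with $f_0,f_1\in S^W$. If $g\preceq f$, then each of $g|\neg x$ and $g|x$ is a minor of $f_0$ or of $f_1$. So both lie in $S^W$. Name $g$ by the pair of their codes.

Negation and conditioning act on the components of the pair, except that conditioning on $x$ duplicates one component. The blocks of $g$ are those of either component if the two are equal, and are given by Proposition 1(b) otherwise. Proposition 11(a), applied to the decision on $x$ between the two diagrams, gives the code of $g$ in $S$ or the report *outside*.

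Each of these operations takes $(nW)^{O(1)}$ steps over $S$. Proposition 14 now gives Merge. ■

**Proposition 16.** Let $r\ge1$, and let $D$ be a BDD-$E$ of any level that computes $f$. The ROBDD-$E_r$ of $f$ can be computed deterministically in time $|D|^{O(1)}(n\,w_r(f))^{O(r)}$.

**Proof.** Fix $W$. By Propositions 12 and 15, $S_r(W)$ is effective with cost $(nW)^{O(r)}$. To apply Proposition 11(a), we need the code in $S_r(W)$, or the report *outside*, for each terminal of $D$. This needs an argument, since an ATDD of rank greater than $W$ may still compute a member of $S_r(W)$.

All terminals belong to the effective class $S'=S_0(|D|)$. Their codes in $S'$ are found in polytime by Gaussian elimination and the affine test of Proposition 12. Use codes in $S'$ as names. Names can be negated and conditioned, and their blocks can be computed, in time $(n|D|)^{O(1)}$.

A name is translated into $S_0(W)$ by keeping it in the affine cases and checking factor ranks otherwise. By Proposition 14, a translation into $S_j(W)$ takes $(nW)^{O(1)}$ operations on names and translations into $S_{j-1}(W)$. So each terminal is translated into $S_r(W)$, or found to be outside, in time $|D|^{O(1)}(nW)^{O(r)}$.

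Proposition 11(a) now decides whether $f\in S_r(W)$ and, if so, returns its code. Run this procedure for $W=1,2,\dots$. It first succeeds at $W=w_r(f)$, and its output is then the ROBDD-$E_r$ of $f$. ■

**Corollary 3.** For $r\geq1$, equivalence between an OBDD-$E_r$ of size $s$ and an arbitrary FBDD, Decision-DNNF or BDD-$E$ $D$ is decidable in deterministic time $|D|^{O(1)}(ns)^{O(r)}$.

**Proof.** Run the procedure of Proposition 16 on both inputs with $W=s$. By Proposition 5 it succeeds on the first. The inputs are equivalent exactly when it returns the same code for $D$. ■

## 6 Conclusions

The theorem of Lai, Liu and Wang remains true when implied literals are allowed exceptions, and the extension can be iterated. Over a given order and vtree, each fixed level has a canonical form that is computable in deterministic polytime. Each level supports a set of operations that is maximal, unless P = NP, among extensions of ROBDD-∞ with an equivalence test. The first level simulates both OBDD[∧] and ATDD, and each further level gains exponentially in succinctness.

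The exponent of our algorithm grows linearly with the level, so we do not obtain a polytime equivalence test for unrestricted FBDDs. We do not know whether this growth is necessary. We have not implemented the algorithms, and we do not address the choice of a good order or vtree.
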